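# Sharp Approximation Thresholds for Bi-Parameterized Two-Stage Stochastic Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well stochastic interdiction problems with mixed-integer recourse can be approximated using polynomially many calls to a mixed-integer linear programming (MILP) solver. An attacker strikes at most $k$ assets, and each recourse activity is exposed to the attack in at most $\Delta$ ways. Exposure through the objective alone gives $\Delta=1$, and further exposure through one asset's capacity gives $\Delta=2$. We show that the Lagrangian-integrated $L$-shaped ($L^2$) method with product cuts certifies ratio $O(k^{\Delta/2})$ after $O(k^\Delta)$ iterations, whatever the numbers of assets and scenarios. Improving the exponent $\Delta/2$ is $\Sigma_2^p$-hard. If $\beta k$ strikes are allowed, the curve $1/\alpha+\Delta/\beta=1$ is a sharp threshold for ratio $\alpha$: on one side $O(k)$ iterations suffice, and on the other the task is $\Sigma_2^p$-hard. Furthermore, unconditional lower bounds show that the $L^2$ method with product cuts is nearly optimal among decomposition methods at both coarse and fine accuracy.

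**Key words:** Stochastic integer programs, Bi-parameterized recourse, Interdiction problems, $L$-shaped method, Hardness of approximation

## 1 Introduction

Interdiction models describe an attacker who damages a system and an operator who then runs it as profitably as possible. Kang and Bansal (2025) place them in the framework of *bi-parameterized two-stage stochastic programs* (BTSPs), in which the first-stage decision enters both the objective and the constraints of a mixed-integer recourse problem. We study the min-max BTSP

$$
v^*=\min_{x\in X}\ \mathcal Q(x),\qquad \mathcal Q(x):=\sum_{\omega\in\Omega}p(\omega)Q(x,\omega),\tag{1}
$$

where $\Omega$ is a finite set of scenarios and

$$
Q(x,\omega):=\max\big\{q(\omega)^\top y+x^\top G(\omega)y:\ W(\omega)y\le r(\omega)-T(\omega)x,\ y\in\mathcal Y(\omega)\big\}.\tag{2}
$$

The nonempty set $X\subseteq\{0,1\}^n$ is given by linear constraints that include $\mathbf 1^\top x\le k$, with $1\le k\le n$. If this is the only constraint, we speak of a *cardinality budget*. The set $\mathcal Y(\omega)\subset\mathbb R_+^{n_2}$ is a nonempty compact mixed-integer linear set holding the constraints that do not involve $x$. Attacks lower profits and capacities, as made precise in Assumption 1 below.

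Let $D_j(\omega)$ be the set of indices $i$ such that $x_i$ and $y_j$ occur in a common constraint of (2), and let $G_j(\omega)$ be the $j$th column of $G(\omega)$. We say that the problem has *order* $\Delta\ge1$ if

$$
|D_j(\omega)|+\mathbb 1[G_j(\omega)\ne0]\le\Delta\qquad\text{for all }j\text{ and }\omega .
$$

Problem (1) is usually solved by alternating between a master MILP and recourse MILPs. Examples are the decomposition of Israeli and Wood (2002), the interdiction cuts of Fischetti et al. (2019), and the $L^2$ method of Kang and Bansal (2025). The $L^2$ method is fast in their experiments, but its convergence proof rests only on the finiteness of $X$. This leaves open what a limited number of solver calls can guarantee, and whether another method could use those calls better.

We call an algorithm *MILP-polynomial* if it runs in polynomial time when each call to an exact MILP solver counts as one step. This covers compact single-level reformulations and decomposition methods with polynomially many iterations. Such algorithms decide exactly the problems in $\mathrm P^{\mathrm{NP}}$. They therefore cannot solve a $\Sigma_2^p$-hard problem unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, which would collapse the polynomial hierarchy. An algorithm *achieves ratio* $\alpha$ if it returns $x\in X$ with $\mathcal Q(x)\le\alpha v^*$.

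**Example 1.** Let the assets be the points of $\mathbb F_P^2$, where $P$ is prime. The attacker strikes every point outside the graph of one polynomial of degree at most $d$, so $k=P^2-P$. The operator selects a graph from an allowed list and earns one unit for each of its surviving points. If all graphs are allowed, then $v^*=P$. If one is missing, the attacker spares it and $v^*\le d$.

Now let the operator earn one unit for each ordered pair of surviving points on the graph, with the first point setting a price and the second a capacity. The two values become $P^2$ and at most $d^2$. Thus a single missing plan changes $v^*$ by a factor of about $\sqrt k/d$ at order one and $k/d^2$ at order two. ∎

We will show that this example is essentially the worst case.

Exact interdiction is $\Sigma_2^p$-hard already for knapsack recourse (Caprara et al., 2014), and recent work classifies the exact complexity of many bilevel and robust problems (Grüne et al., 2026; Poss et al., 2026). Hardness of approximation at higher levels of the hierarchy was developed by Ko and Lin (1995), Umans (1999), and Mossel and Umans (2002). From the last two papers we take the idea of amplifying a gap with list-decodable codes.

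On the positive side, sketches of valuation functions (Badanidiyuru et al., 2012; Cohavi and Dobzinski, 2017) approximate recourse functions of order one within $\sqrt n$, up to logarithmic factors. That factor depends on the number of assets, and the sketches come from purpose-built procedures. Burch et al. (2003) and Chestnut and Zenklusen (2017) trade budget against objective value for structured recourse problems. We know of no earlier matching bounds for MILP-polynomial algorithms for (1).

### 1.1 Applications of Interdiction Problems of Small Order

- **Single-parameterized interdiction.** The order is one if attacks change only the objective, with arbitrary mixed-integer recourse. It is also one in knapsack interdiction, vertex interdiction of cliques, and edge interdiction of matchings.

- **Bi-parameterized supply interdiction.** Suppose that the operator ships from facilities to markets, and that attacks reduce facility capacities and market prices. Each shipment is exposed once in each way, so the order is two.

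- **Resource-constrained shortest path interdiction.** This max-min model is the network interdiction problem tested by Kang and Bansal (2025). It is treated in Section 4.2.

### 1.2 Contributions and Organization of this Paper

Our main results are the following thresholds for MILP-polynomial algorithms.

| Order | Best ratio with $k$ strikes | Threshold for ratio $\alpha$ with $\beta k$ strikes |
|---|---|---|
| $1$ | $\sqrt k$ | $1/\alpha+1/\beta=1$ |
| $2$ | $k$ | $1/\alpha+2/\beta=1$ |
| $\Delta$ | $k^{\Delta/2}$ | $1/\alpha+\Delta/\beta=1$ |

The ratios in the middle column are attained up to a constant factor, and their exponents are optimal unless the polynomial hierarchy collapses. They are attained by stopping the $L^2$ method early, after strengthening its cut. We also bound the number of iterations that decomposition methods need at other accuracies. In particular, the best possible relative gap after $N\gg 1$ iterations is $\Theta(\Delta N^{-1/k})$ once $N\ge\Delta^k$.

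Section 2 analyzes the $L^2$ method, and Section 3 gives the lower bounds. Section 4 treats enlarged budgets and shortest path interdiction. Section 5 concludes. Proofs are collected in Appendix A.

The following sign conditions are in force for problem (1) throughout.

**Assumption 1.** For every $\omega\in\Omega$:

1. $G(\omega)\le0$ and $q(\omega)+G(\omega)^\top\mathbf 1\ge0$.
2. $W(\omega)\ge0$, $T(\omega)\ge0$, $r(\omega)-T(\omega)\mathbf 1\ge0$, and $T(\omega)$ has no zero row.
3. If $D_j(\omega)\neq\emptyset$, then $\mathcal Y(\omega)$ is closed under setting $y_j$ to zero.

The last condition says that an activity can be abandoned when its capacity is attacked, as in Fischetti et al. (2019). Abandoning all such activities shows that (2) is feasible, with nonnegative value, for every $x\in\{0,1\}^n$.

**Notation:** We write $[n]=\{1,\dots,n\}$ and identify a binary vector with its support.

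## 2 An Approximation Algorithm for the Min-Max BTSP

In this section, we define the cut and then bound the gap left after any number of iterations.

### 2.1 A Product-Form Optimality Cut

Let $\hat y(\omega)$ be optimal in (2) at a trial point $\hat x\in\{0,1\}^n$. The cut of Kang and Bansal (2025) reprices $\hat y(\omega)$ at $x$ and subtracts a flat penalty $\sum_i\sigma_i|x_i-\hat x_i|$ for possible infeasibility. We instead subtract only the profit of the activities that may have to be abandoned:

$$
C(x):=\sum_{\omega\in\Omega}p(\omega)\sum_{j}\big(q_j(\omega)+x^\top G_j(\omega)\big)\,\hat y_j(\omega)\prod_{i\in D_j(\omega)\setminus\hat x}(1-x_i).\tag{3}
$$

If $x$ appears only in the objective, no penalty is needed and (3) is their cut.

**Lemma 1.** *We have $C(x)\le\mathcal Q(x)$ on $\{0,1\}^n$, with equality at $\hat x$. Moreover, $C(x)=\sum_E w_E\,\mathbb 1[E\cap x=\emptyset]$ for polynomially many sets $E$ with $|E|\le\Delta$ and weights $w_E\ge0$. Consequently, there is a random set $E\subseteq[n]\setminus\hat x$ with $|E|\le\Delta$ such that*

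$$
C(x)\ge\mathcal Q(\hat x)\,\Pr[E\cap x=\emptyset]\qquad\text{for all }x\in\{0,1\}^n.\tag{4}
$$

The cut $\theta\ge C(x)$ is therefore modeled exactly by the linear constraints $\theta\ge\sum_Ew_Ez_E$, $z_E\ge1-\sum_{i\in E}x_i$, and $z_E\ge0$.

### 2.2 The $L^2$ Method with Product Cuts

> **Algorithm 1.** The $L^2$ method with product cuts
>
> **Initialization:** choose $x^1\in X$ and set $UB\leftarrow\infty$.
>
> For $l=1,\dots,N$:
> 1. Solve (2) at $x^l$ for every scenario and form the cut $C^l$ by (3).
> 2. If $\mathcal Q(x^l)<UB$, set $UB\leftarrow\mathcal Q(x^l)$ and make $x^l$ the incumbent.
> 3. Set $LB\leftarrow\min_{x\in X}\max_{m\le l}C^m(x)$, and let $x^{l+1}$ be a minimizer.
>
> **Return** the incumbent.

Ties may be broken arbitrarily, and $LB\le v^*\le UB$ after every iteration. While the gap is large, each new trial point must destroy much of the value of every earlier recourse solution. The following definition records this.

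A *$\rho$-chain* of length $N$ consists of sets $x^1,\dots,x^N$ of size at most $k$ and random sets $E^1,\dots,E^N$ of size at most $\Delta$ such that

$$
E^l\cap x^l=\emptyset\ \text{ always},\qquad \Pr[E^l\cap x^m=\emptyset]\le\rho\ \text{ for all }l<m .
$$

For $\rho=0$, chains reduce to the skew set-pair systems bounded by Frankl (1982), following Bollobás (1965). Related sequences govern the algorithms of Fabiański et al. (2019). We need bounds for $\rho>0$.

**Lemma 2.** *Consider a $\rho$-chain of length $N$.*

*(a) Let $t\ge1$ be an integer and $\kappa_t:=e\big(1+k/(\Delta t)\big)$. If $N\ge4\kappa_t^{\Delta t}$, then $\rho\ge\kappa_t^{-\Delta/2}/6$.*

*(b) If $\rho<1$, then $N\le\big(1+\Delta/(1-\rho)\big)^k$.*

Part (a) is a one-sided, weighted relative of the bounds for cover-free families (Füredi, 1996), with no dependence on the ground set. Its powering step follows Alon (2009) and Barvinok (2014).

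**Theorem 1.** *After $N$ iterations of Algorithm 1 on a problem of order $\Delta$:*

*(a) $UB\le6\kappa_t^{\Delta/2}\,LB$ for every integer $t\ge1$ with $N\ge4\kappa_t^{\Delta t}$;*

*(b) $UB-LB\le2\Delta N^{-1/k}\,UB$.*

*In particular, for fixed $\Delta$, Algorithm 1 with $N=O(k^\Delta)$ is MILP-polynomial and achieves ratio $O(k^{\Delta/2})$. It achieves any ratio $\alpha\ge2$ within $\alpha^{O(1+k\alpha^{-2/\Delta})}$ iterations.*

At order one, $11(k+1)$ iterations give ratio $10\sqrt{k+1}$. At order two, $8(k+2)^2$ iterations give ratio $9(k+2)$. Neither $n$ nor $|\Omega|$ enters these bounds.

**Remark 1.** Suppose that the expectation in (1) is replaced by its maximum over a fixed compact set of distributions. Forming (3) with a distribution that is worst at $\hat x$ preserves Lemma 1, and hence bounds (a) and (b). ∎

## 3 Lower Bounds for the Min-Max BTSP

We first consider algorithms that may read and reformulate the whole instance. We then give unconditional bounds for methods that learn about the recourse by solving subproblems.

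### 3.1 MILP-Polynomial Algorithms

**Theorem 2.** *Fix $\Delta\ge1$ and $\eta>0$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no MILP-polynomial algorithm achieves ratio $k^{\Delta/2-\eta}$ on problems of order $\Delta$, even with one scenario.*

*For $\Delta\ge2$, this holds under a cardinality budget. For $\Delta=1$, it holds when $X$ may also contain constraints $x_i+x_{i'}\ge1$, and under a cardinality budget it holds with ratio $k^{1/4-\eta}$.*

In the hard instances of order two, each exposed activity has one variable in its profit and one in its capacity. Combining the two parameterizations therefore squares the best attainable ratio, from $\sqrt k$ to $k$.

### 3.2 Decomposition Methods

A *decomposition method* knows all data except the sets $\mathcal Y(\omega)$. In one *query*, it submits any bounded MILP involving $y$. An oracle adds the constraint $y\in\mathcal Y(\omega)$ and returns an optimal solution of its choice, or reports infeasibility. Recourse problems and Lagrangian subproblems are special queries. The method may be randomized and may compute without limit between queries. It must succeed with probability at least $1/2$ on every instance.

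**Theorem 3.** *Suppose that a decomposition method makes at most $N$ queries on single-scenario problems of order $\Delta$ with cardinality budget $k$.*

*(a) If it achieves ratio $\alpha\ge1$, then $N+1\ge\frac14\,2^{k\alpha^{-2/\Delta}/24}$.*

*(b) If it achieves ratio $1/(1-\epsilon)$ with $0<\epsilon\le1/2$, then $N+1\ge\frac12\big(2^{-16}\Delta/\epsilon\big)^k$.*

With one scenario, an iteration of Algorithm 1 is one query. For $2\le\alpha\le k^{\Delta/2}$, part (a) matches Theorem 1 up to a factor $O(\log\alpha)$ in the exponent. Part (b) matches it up to an absolute constant factor in the gap $\epsilon$.

## 4 A Budget-Augmented Algorithm for BTSPs

Constant ratios become attainable if the attacker may exceed the budget. For a cardinality budget and rational constants $\alpha,\beta\ge1$, an *$(\alpha,\beta)$-solution* is a vector $x\in\{0,1\}^n$ with $|x|\le\beta k$ and $\mathcal Q(x)\le\alpha v^*$. Here $v^*$ is still the optimal value for budget $k$.

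### 4.1 The Threshold Curve

Let $\zeta:=1-1/\alpha-\Delta/\beta$. For $\zeta>0$, we replace the master problem by a projected step followed by rounding.

> **Algorithm 2.** The budget-augmented method
>
> **Initialization:** $z^1\leftarrow0$.
>
> For $l=1,\dots,\lceil k\Delta^2/\zeta^2\rceil$:
> 1. Set $x^l\leftarrow\{i:z_i^l>1/\beta\}$ and solve (2) at $x^l$ for every scenario.
> 2. With $E$ as in Lemma 1, set $a_i^l\leftarrow\Pr[i\in E]$.
> 3. Let $z^{l+1}$ be the Euclidean projection of $z^l+(\zeta/\Delta^2)a^l$ onto $\operatorname{conv}X$.
>
> **Return** the $x^l$ with the smallest value of $\mathcal Q$.

**Theorem 4.** *Fix $\Delta$, $\alpha$ and $\beta$, and consider problems of order $\Delta$ with a cardinality budget.*

*(a) If $1/\alpha+\Delta/\beta<1$, then Algorithm 2 is MILP-polynomial and returns an $(\alpha,\beta)$-solution.*

*(b) If $1/\alpha+\Delta/\beta>1$, then no MILP-polynomial algorithm finds $(\alpha,\beta)$-solutions unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. Moreover, every decomposition method that finds them needs $2^{\Omega(k)}$ queries for infinitely many $k$. Both claims hold with one scenario.*

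At order one, the curve is the trade-off $(1+\epsilon,\,1+1/\epsilon)$ familiar from Burch et al. (2003). Part (a) combines threshold rounding with the standard perceptron argument. The main content is part (b), which shows that this trade-off is optimal for mixed-integer recourse even when a MILP solver is available.

### 4.2 Resource-Constrained Shortest Path Interdiction

In the network problem of Kang and Bansal (2025), the operator takes a shortest path among those satisfying linear resource constraints. The attacker *maximizes* its expected length, which we again denote by $\mathcal Q(x)$. Arc $i$ has length $c_i+g_i(\omega)x_i$. Suppose that $0\le g_i(\omega)\le Kc_i$ for a fixed rational $K>0$, and that a feasible path always exists. Ratio $\alpha$ now means $\alpha\mathcal Q(x)\ge v^*$.

**Corollary 1.** *Suppose that only arcs are attacked, under a cardinality budget $k$, and that an algorithm may strike $\beta k$ arcs.*

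*(a) Every constant ratio $\alpha>1+K/\beta$ is achieved by a MILP-polynomial algorithm with $O(k)$ iterations.*

*(b) Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no MILP-polynomial algorithm achieves a constant ratio $1\le\alpha<1+K/\beta$.*

The empty attack has ratio $1+K$. Hence, within the original budget, polynomially many solver calls cannot guarantee a better constant than attacking nothing.

## 5 Conclusion

We determined the approximation thresholds of bi-parameterized stochastic interdiction for algorithms equipped with a MILP solver. With the original budget the threshold is $k^{\Delta/2}$, and the $L^2$ method with product cuts attains it. With an enlarged budget the threshold is the curve $1/\alpha+\Delta/\beta=1$.

Two gaps remain. At order one with a cardinality budget, the hardness exponent proved for unrestricted MILP-polynomial algorithms is $1/4$, whereas $1/2$ is proved for decomposition methods. In addition, a factor $\log\alpha$ separates the exponents of the iteration counts in Theorems 1 and 3(a).

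## Appendix A: Proofs

### A.1 Proof of Lemma 1

Fix $x\in\{0,1\}^n$ and a scenario, and drop $\omega$. Obtain $y$ from $\hat y$ by zeroing every $\hat y_j$ for which $D_j$ meets $x\setminus\hat x$. Then $y\in\mathcal Y$.

If a linking constraint contains some $x_i$ with $i\in x\setminus\hat x$, its left-hand side is now zero and its right-hand side is nonnegative. In any other linking constraint, the left-hand side has not increased and the right-hand side has not decreased. So $y$ is feasible at $x$. Its objective value is the scenario's term in (3), which proves $C\le\mathcal Q$. Equality at $\hat x$ is immediate.

Next, write

$$
q_j+x^\top G_j=(q_j+\mathbf 1^\top G_j)+\sum_i|G_{ij}|(1-x_i).
$$

Substitute this in (3) and use $(1-x_i)^2=1-x_i$. The result is a nonnegative combination of at most $|\Omega|n_2(n+1)$ products $\prod_{i\in E}(1-x_i)$ with $|E|\le\Delta$.

The sets $E$ disjoint from $\hat x$ have total weight $C(\hat x)=\mathcal Q(\hat x)$. Drawing one of them with probability proportional to its weight gives (4). If $\mathcal Q(\hat x)=0$, take $E=\emptyset$. ∎

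### A.2 Proof of Lemma 2

**(a)** Write $\kappa=\kappa_t$, $s=\Delta t$ and $R=\lceil\kappa^s\rceil$. Since $\kappa\ge e$, we have $R\le1.4\kappa^s$. Let $B^l$ be the union of $t$ independent copies of $E^l$. Then $|B^l|\le s$, the set $B^l$ misses $x^l$, and $\Pr[B^l\cap x^m=\emptyset]\le\rho^t$ for $l<m$.

*Reduction to $R$ points.* Draw independent sets $Z_1,\dots,Z_R\subseteq[n]$, each containing every element independently with probability $s/(k+s)$. Say that $h$ *serves* $l$ if $B^l\subseteq Z_h$ and $Z_h\cap x^l=\emptyset$. For every outcome of $B^l$, this has probability at least

$$
\Big(\frac{s}{k+s}\Big)^s\Big(\frac{k}{k+s}\Big)^k\ge\Big(\frac{s}{e(k+s)}\Big)^s=\kappa^{-s}.
$$

So some $h$ serves $l$ with probability at least $1-1/e>0.63$.

Given $Z_1,\dots,Z_R$, let $a_l(h)$ be the probability over $B^l$ that $h$ is the smallest index serving $l$. Fix these sets so that $\sum_{l,h}a_l(h)\ge0.63N$, and put $S_l=\{h:Z_h\cap x^l=\emptyset\}$. Then $a_l$ is supported on $S_l$. If $h\in S_m$ serves $l$, then $B^l$ misses $x^m$. Hence

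$$
\sum_{h\in S_m}a_l(h)\le\rho^t\qquad(l<m).\tag{5}
$$

*Counting.* For each pair $(l,h)$ with $h\in S_l$, let $\nu(l,h)$ be the number of $m>l$ with $h\in S_m$. For fixed $h$, different such pairs have different values of $\nu$. Set $\theta=N/\sqrt{2R}$ and divide the pairs into three classes.

- At most $R$ pairs have $\nu=0$, and each has $a_l(h)\le1$.
- At most $R\theta$ pairs have $1\le\nu\le\theta$, and each has $a_l(h)\le\rho^t$ by (5).
- Summing (5) over all $l<m$ gives $\sum_{l,h}a_l(h)\nu(l,h)\le\rho^tN^2/2$. So the pairs with $\nu>\theta$ have total weight at most $\rho^tN^2/(2\theta)$.

Adding the three bounds gives

$$
0.63N\le R+\rho^tN\sqrt{2R}.
$$

Since $R\le0.35N$, we obtain $\rho^t\ge0.28/\sqrt{2.8\kappa^s}\ge\kappa^{-s/2}/6$. Taking $t$th roots proves (a).

**(b)** Let $b=\Delta/(1-\rho)$ and use induction on $k$. For $k=0$ all $x^m$ are empty, so $N\le1$.

Let $k\ge1$ and $N\ge2$. We have $\mathbb E\sum_{m\ge2}|E^1\cap x^m|\ge(1-\rho)(N-1)$ and $|E^1|\le\Delta$. So some element $i$ lies in at least $(N-1)/b$ of the sets $x^m$. For those $m$, the set $E^m$ never contains $i$. Keeping only those indices and deleting $i$ therefore leaves a $\rho$-chain with sets of size at most $k-1$. Thus $N\le1+b(1+b)^{k-1}\le(1+b)^k$. ∎

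### A.3 Proof of Theorem 1

If $UB=0$, then $LB=0$ and there is nothing to prove. Otherwise let $\rho=LB/UB$, using the final values of the bounds.

The master value never decreases, and $x^m$ minimizes a master problem containing $C^l$ for every $l<m$. By (4),

$$
\mathcal Q(x^l)\Pr[E^l\cap x^m=\emptyset]\le C^l(x^m)\le LB\le\rho\,\mathcal Q(x^l)\qquad(l<m\le N).
$$

So the iterates form a $\rho$-chain. Lemma 2(a) gives (a). If $\rho<1$, Lemma 2(b) gives $N\le(2\Delta/(1-\rho))^k$, which is (b).

The MILP-polynomial claim follows from (a) with $t=1$, since each cut has polynomial size. For the last claim, put $A=(\alpha/6)^{2/\Delta}$. If $A\ge2e$, take $t=\lceil2ek/(\Delta A)\rceil$. Then $\kappa_t\le A$, so $\lceil4(\alpha/6)^{2t}\rceil$ iterations suffice. If $A<2e$, then $\alpha$ is bounded by a constant, and (b) gives ratio $2$ after $(4\Delta)^k$ iterations. ∎

### A.4 Tools for the Lower Bounds

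**Instances.** For a distribution $w$ on $[n]^\Delta$, let $w[x]$ be the probability that a tuple drawn from $w$ has no entry in $x$. A finite family $\mathcal W$ of such distributions defines a single-scenario instance $\mathcal I(\mathcal W)$ with one variable $y_j$ for each tuple $j=(j_1,\dots,j_\Delta)$:

$$
\mathcal Q(x)=\max\Big\{\sum_j(1-x_{j_1})y_j:\ y_j\le1-x_{j_s}\ \ (j\in[n]^\Delta,\ 2\le s\le\Delta),\ \ y\in\mathcal Y\Big\}.
$$

Here $\mathcal Y=\{0\}\cup\bigcup_{w\in\mathcal W}\{y:0\le y\le w\}$. The instance satisfies Assumption 1, has order $\Delta$, and has $\mathcal Q(x)=\max_{w\in\mathcal W}w[x]$, where an empty maximum is zero.

Suppose that the members of $\mathcal W$ are uniform on supports of a common size $m_0$, and that a given nondeterministic circuit recognizes these supports. Then $\mathcal Y$ has a MILP description of size polynomial in $n^\Delta$ and the circuit size. Use binary variables for the support indicator $\bar y$, the witness and the gates. Require that the circuit accept unless $\bar y=0$, and impose $0\le y\le\bar y/m_0$. The added variables have zero profit and occur in no linking constraint.

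**A hard problem.** Given a circuit $\varphi(u,v)$, call $u\in\{0,1\}^d$ *refutable* if $\varphi(u,v)=1$ for some $v$. Deciding whether an irrefutable $u$ exists is $\Sigma_2^p$-complete. By adding dummy inputs, we may assume that $d$ exceeds any given constant.

For a prime $P>d$, let $f_u(t)=\sum_{i=1}^du_it^{i-1}$, and let $\Gamma_u\subset\mathbb F_P^2$ be its graph. Two different graphs share fewer than $d$ points.

**List decoding** (Sudan, 1997; Guruswami and Sudan, 1999). *Given $Y\subseteq\mathbb F_P^2$, all polynomials of degree less than $d$ whose graphs contain more than $\sqrt{2d|Y|}$ points of $Y$ can be listed in time polynomial in $P$.*

The next lemma is the usual planted-set argument; compare Svitkina and Fleischer (2011).

**Lemma 3.** *Let $\rho<1/\alpha$. Suppose that every permitted output $x$ has some $w\in\mathcal W$ with $w[x]=1$. Suppose also that a random $\tilde x\in X$ satisfies $\Pr[w[\tilde x]>\rho]\le\pi$ for each $w\in\mathcal W$. Then a decomposition method achieving ratio $\alpha$ with at most $N$ queries has $N+1\ge1/(2\pi)$.*

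*Proof.* Let $\widetilde{\mathcal W}=\{w\in\mathcal W:w[\tilde x]\le\rho\}$. The instance $\mathcal I(\widetilde{\mathcal W})$ has $v^*\le\rho$. Fix an oracle for $\mathcal I(\mathcal W)$. Let the oracle for the smaller instance repeat its answer whenever that answer remains feasible, and hence optimal. Reports of infeasibility remain correct.

Fix the method's random choices and run it on $\mathcal I(\mathcal W)$. For each nonzero answer $y$, select $w\in\mathcal W$ with $y\le w$. For the output $x$, select $w$ with $w[x]=1$.

With probability at least $1-(N+1)\pi$, all selected members lie in $\widetilde{\mathcal W}$. The run on the smaller instance is then identical, and its output has value $1>\alpha v^*$. So the average success probability is at most $(N+1)\pi$. ∎

### A.5 Proof of Theorem 2

Take a constant integer $c\ge\max\{2,\Delta/\eta\}$ and a prime $P\in[d^c,2d^c]$. There is a circuit with $O(Pd\log P)$ gates of fan-in two that computes, from $u$, the binary digits of all $P$ values $f_u(t)$.

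We form its conflict graph, as in the standard reduction to independent set. The vertices are divided into groups, and each vertex asserts values for some wires.

- Each input bit has a group of two vertices, one for each value.
- Each gate has a group with one vertex for each row of its truth table.
- Each $t\in\mathbb F_P$ has the group $\{t\}\times\mathbb F_P$. The vertex $(t,z)$ asserts that the output wires for $t$ spell $z$.

Join two vertices if they lie in the same group or make conflicting assertions. The vertices are the assets, and $k$ is their number minus the number of groups. For large $d$, we have $P^2-P\le k\le2P^2$.

The complement of a vertex cover of size at most $k$ is an independent set with one vertex in every group. It therefore describes the computation on some input $u$. Conversely, each $u$ gives such a cover $x_u$, and the points of $\mathbb F_P^2$ that $x_u$ spares are exactly $\Gamma_u$.

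Let $\mathcal W$ consist of the uniform distributions on $\Gamma_u^\Delta$ for refutable $u$. By Section A.4, $\mathcal I(\mathcal W)$ can be built in polynomial time. We enforce the covering condition for every edge $\{i,i'\}$ as follows.

- If $\Delta=1$, add $x_i+x_{i'}\ge1$ to $X$.
- If $\Delta\ge2$, add an independent recourse variable in $[0,1]$ with profit $1-x_i$ and upper bound $1-x_{i'}$. These variables contribute nothing at a vertex cover and at least $1$ at any other attack.

If every $u$ is refutable, every feasible attack has value at least $1$. If some $u$ is irrefutable, then $\mathcal Q(x_u)\le(d/P)^\Delta$. For large $d$,

$$
(P/d)^\Delta\ge P^{\Delta(1-1/c)}\ge(k/2)^{\Delta/2-\eta/2}>k^{\Delta/2-\eta}.
$$

So an algorithm with ratio $k^{\Delta/2-\eta}$ returns an attack of value below $1$ exactly when an irrefutable $u$ exists. One more solver call evaluates that attack, which gives $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

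For $\Delta=1$ with a cardinality budget, take the assets to be $\mathbb F_P^2$ and let $k=P^2-P$. Let $\mathcal W$ consist of the uniform distributions on those $P$-element sets $Y$ for which every $u$ with $|\Gamma_u\cap Y|>\sqrt{2dP}$ is refutable. Membership is verified by list decoding and guessing one refutation for each listed $u$.

If every $u$ is refutable, all $P$-element sets qualify and every attack has value $1$. If $u$ is irrefutable, the attack sparing $\Gamma_u$ has value at most $\sqrt{2d/P}$. The ratio of these values exceeds $k^{1/4-\eta}$ for large $d$. ∎

### A.6 Proof of Theorem 3

**(a)** Let $\delta=(2\alpha)^{-1/\Delta}$ and $m=\lfloor\delta k/6\rfloor$. If $m=0$, the claimed bound is below $1$. Otherwise let $n=k+m$, and let $\mathcal W$ consist of the uniform distributions on $Y^\Delta$ for all $m$-element sets $Y$. Every feasible attack misses some such $Y$.

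Let $\tilde x$ be the complement of a uniformly random $m$-element set $S$. Then $w[\tilde x]=(|Y\cap S|/m)^\Delta$. With $g=\lceil\delta m\rceil$,

$$
\Pr\big[w[\tilde x]>\delta^\Delta\big]\le\binom mg\Big(\frac mn\Big)^g\le\Big(\frac{em}{\delta k}\Big)^g\le2^{-\delta m}.
$$

Apply Lemma 3 with $\rho=\delta^\Delta=1/(2\alpha)$, and use $\delta m\ge k\alpha^{-2/\Delta}/24-1$.

**(b)** We may assume $\Delta/\epsilon\ge32$. Put $\gamma=2\epsilon/\Delta$, so that $(1-\gamma)^\Delta\le e^{-2\epsilon}<1-\epsilon$. Let $2^h$ be the largest power of two not exceeding $1/(8\gamma)$. The assets are $[k]\times\{0,1\}^h$.

We use a multilevel code in the manner of Leech and Sloane (1971). For $s\in[h]$, let $\tau_s=(3/4)^s$. Greedy selection gives a code $\mathcal C_s\subseteq\{0,1\}^k$ with minimum distance at least $\tau_sk$ and size at least $2^k(e/\tau_s)^{-\tau_sk}$. Let $\mathcal F_0=\mathcal C_1\times\dots\times\mathcal C_h$. Since $\sum_s\tau_s\ln(e/\tau_s)\le3+12\ln(4/3)<7$ and $2^h>\Delta/(32\epsilon)$,

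$$
|\mathcal F_0|\ge(2^he^{-7})^k\ge(2^{-16}\Delta/\epsilon)^k .
$$

Each $c=(c^1,\dots,c^h)\in\mathcal F_0$ defines the attack $x_c=\{(i,c_i^1,\dots,c_i^h):i\in[k]\}$.

Fix any $x$ with $|x|\le k$, and define recursively

$$
\mathcal F_s=\{c\in\mathcal F_{s-1}:\ |x_c\setminus x|<\tau_sk/2\}.
$$

Let $c,\bar c\in\mathcal F_s$. Since $|x|\le|x_{\bar c}|$, we have $|x\setminus x_{\bar c}|\le|x_{\bar c}\setminus x|$. Hence $|x_c\setminus x_{\bar c}|<\tau_sk$, which forces $c^s=\bar c^s$.

So the members of $\mathcal F_s$ share their first $s$ words. In particular $|\mathcal F_h|\le1$, and the set $U_s=\bigcup_{c\in\mathcal F_{s-1}}x_c$ has at most $k2^{h-s+1}$ elements.

For each $s$, add mass $2\gamma/(\tau_sk)$ to every element of $U_s\setminus x$. The total mass is at most $4\gamma2^h\sum_s(2/3)^s\le8\gamma2^h\le1$. Put the remaining mass on any asset outside $x$, and let $w_x$ be the $\Delta$-fold product of the resulting distribution. Then $w_x[x]=1$.

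If $c\in\mathcal F_{s-1}\setminus\mathcal F_s$, then $x_c$ has mass at least $\gamma$. So $w_x[x_c]\le(1-\gamma)^\Delta$ for all but at most one $c\in\mathcal F_0$. Apply Lemma 3 with $\mathcal W=\{w_x:|x|\le k\}$, with $\tilde x=x_c$ for a uniformly random $c$, and with $\pi=1/|\mathcal F_0|$. ∎

### A.7 Proof of Theorem 4

**(a)** Since $\mathbf 1^\top z^l\le k$, we have $|x^l|\le\beta k$. The vector $a^l$ vanishes on $x^l$ and satisfies $\|a^l\|_2\le\|a^l\|_1\le\Delta$. Hence $(a^l)^\top z^l\le\Delta/\beta$.

Let $x^*$ be optimal. By Lemma 1 and the union bound, $v^*\ge\mathcal Q(x^l)\big(1-(a^l)^\top x^*\big)$. If $\mathcal Q(x^l)>\alpha v^*$, it follows that $(a^l)^\top(x^*-z^l)>\zeta$. Projection does not increase the distance to $x^*$, so

$$
\|z^{l+1}-x^*\|_2^2<\|z^l-x^*\|_2^2-\frac{2\zeta^2}{\Delta^2}+\frac{\zeta^2}{\Delta^2}.
$$

As $\|z^1-x^*\|_2^2\le k$, this cannot happen in all $\lceil k\Delta^2/\zeta^2\rceil$ iterations. Each projection shifts the coordinates by a common amount and clips them to $[0,1]$. It multiplies their common denominator by at most $n$, so all numbers have polynomial length.

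**(b)** Choose positive integers $a,b$ such that $\vartheta=a/b$ satisfies $\vartheta<1/\beta$, $\Delta\vartheta\le1$ and $1-\Delta\vartheta<1/\alpha$. This is possible because $1/\alpha+\Delta/\beta>1$. Then choose a rational $\eta>0$ with

$$
\beta\vartheta\le1-2\eta,\qquad\rho:=1-\Delta\vartheta+2\eta<1/\alpha .
$$

*Step 1: a gadget of constant size.* The gadget resembles those used for hypergraph vertex cover (Khot and Regev, 2008). Let $L=\lceil\Delta^2/\eta^3\rceil$ and $V=\mathbb Z_b^L$. A *label* is a pair $(i,s)\in\Lambda:=[L]\times\mathbb Z_b$. It *strikes* the points $v\in V$ with $v_i-s\in\{0,\dots,a-1\}$, which form a fraction $\vartheta$ of $V$. A tuple in $V^\Delta$ is *good* if at least a fraction $\Delta\vartheta-\eta$ of the labels strike one of its entries.

We claim that every $S\subseteq V$ of density at least $\eta$ contains all entries of some good tuple. Let $\operatorname{dist}(v)$ be the Hamming distance from $v$ to $S$. For uniform $v$, the Efron–Stein inequality bounds its variance by $L$. It vanishes with probability at least $\eta$, so its mean is at most $\sqrt{L/\eta}$.

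Hence, for some $v$, the $\Delta$ points $v+ja\mathbf 1$, $0\le j<\Delta$, can be moved into $S$ by changing at most $\Delta\sqrt{L/\eta}\le\eta L$ entries in total. If coordinate $i$ is unchanged in all these points, exactly $\Delta a$ of the $b$ labels $(i,s)$ strike one of them, because $\Delta a\le b$. So a fraction at least $(1-\eta)\Delta\vartheta\ge\Delta\vartheta-\eta$ of the labels strike the moved tuple. This proves the claim.

*Step 2: plans.* The assets form $M$ disjoint copies of $V$, called blocks, and $k=\vartheta M|V|$. Choosing one label per block defines an attack of size $k$.

A *plan* selects $J=\lceil\eta M\rceil$ blocks and one good tuple in each. We identify it with the uniform distribution $w$ on these tuples.

An attack $x$ with $|x|\le\beta k$ spares at least a fraction $2\eta$ of the assets. So at least $J$ blocks retain density at least $\eta$. By Step 1, some plan has $w[x]=1$.

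*Step 3: the query bound.* Let $\tilde x$ come from independent uniform labels. For a fixed plan, $w[\tilde x]$ is an average of $J$ independent indicators, each with mean at most $\rho-\eta$. Hoeffding's inequality gives $\Pr[w[\tilde x]>\rho]\le e^{-2\eta^3M}$. Lemma 3, applied to the family of all plans, yields the bound $2^{\Omega(k)}$.

*Step 4: encoding $u$ by labels.* Take a prime $P=O(d)$ with $P\ge32|\Lambda|d/\eta^8$, and identify $\Lambda$ with a cyclic group. Let $\mathcal H$ be the family of maps $\mathbb F_P\to\Lambda$ given by $h(z)=h_0+\sum_ih_iz_i$, where the $z_i$ are the binary digits of $z$ and the coefficients range over $\Lambda$. This family has polynomial size. For $z\ne z'$, it satisfies $\Pr_h[h(z)=h(z')]=1/|\Lambda|$.

Index the blocks by $(t,h)\in\mathbb F_P\times\mathcal H$. Let $x_u$ be the attack that uses label $h(f_u(t))$ in block $(t,h)$. Say that a plan $w$ *resists* $u$ if $w[x_u]>\rho$. We show that all $u$ resisted by a given plan can be listed in polynomial time.

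If the plan uses block $(t,h)$, let $g_t(h)\in\{0,1\}^\Lambda$ indicate the labels that strike no entry of its tuple there. Otherwise let $g_t(h)=0$. With $\mathbf e_\lambda$ denoting a unit vector, put

$$
\phi_z(h)=\mathbf e_{h(z)}-\frac{\mathbf 1}{|\Lambda|},\qquad\psi(t,z)=\mathbb E_h\big[g_t(h)^\top\phi_z(h)\big].
$$

For the inner product $\mathbb E_h[g(h)^\top g'(h)]$, the functions $\phi_z$ are pairwise orthogonal and have norm at most $1$. Bessel's inequality gives $\sum_z\psi(t,z)^2\le|\Lambda|$ for every $t$. So the efficiently computable set $Y=\{(t,z):\psi(t,z)>\eta^2/2\}$ has at most $4|\Lambda|P/\eta^4$ points.

If $w$ resists $u$, then goodness of the tuples gives

$$
\frac1P\sum_t\psi(t,f_u(t))\ge\frac JM\big(w[x_u]-(\rho-\eta)\big)>\eta^2 .
$$

Since $\psi\le1$, it follows that $|\Gamma_u\cap Y|>\eta^2P/2\ge\sqrt{2d|Y|}$. List decoding therefore finds every resisted $u$, and each candidate can be tested directly.

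*Step 5: the reduction.* Let $\mathcal W$ consist of the plans that resist only refutable $u$. By Step 4, membership is verified in polynomial time from one refutation for each resisted $u$. So $\mathcal I(\mathcal W)$ can be built in polynomial time.

If every $u$ is refutable, then $\mathcal W$ contains all plans, and every attack of size at most $\beta k$ has value $1$. If $u$ is irrefutable, no member of $\mathcal W$ resists it, so $v^*\le\mathcal Q(x_u)\le\rho<1/\alpha$. Hence an $(\alpha,\beta)$-solution has value below $1$ exactly when an irrefutable $u$ exists. ∎

### A.8 Proof of Corollary 1

**(a)** Let $y^l(\omega)$ be optimal paths at $x^l$. If $\mathcal Q(x^l)=0$, these paths have zero expected length under every attack, so $v^*=0$. Otherwise define

$$
a_i^l=\frac{\sum_\omega p(\omega)g_i(\omega)y_i^l(\omega)}{K\,\mathcal Q(x^l)}\quad(i\notin x^l),\qquad a_i^l=0\quad(i\in x^l).
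$$

Then $\|a^l\|_1\le1$. Reusing the same paths at an optimal attack $x^*$ gives $v^*\le\mathcal Q(x^l)\big(1+K(a^l)^\top x^*\big)$.

Run Algorithm 2 with these vectors, $\Delta=1$ and $\zeta=(\alpha-1)/K-1/\beta$, and return the trial point of largest value. If $v^*>\alpha\mathcal Q(x^l)$, then $(a^l)^\top(x^*-z^l)>\zeta$. The proof of Theorem 4(a) now applies.

**(b)** Define $\alpha'$ by $1-1/\alpha'=(\alpha-1)/K$. Then $1/\alpha'+1/\beta>1$. Take the construction in Section A.7(b) for $\Delta=1$, $\alpha'$ and $\beta$. Express membership in $\mathcal W$ by a formula in conjunctive normal form, with auxiliary variables.

Build a series of pairs of parallel arcs, one pair for each variable, so that paths correspond to truth assignments. Each clause becomes a resource constraint requiring at least one of its literal arcs. The arc asserting that an asset belongs to the plan has length $1$ and delay $K$. The other arcs in the series have length and delay zero. To ensure feasibility, add a direct source–sink arc of length $J(1+K)$ and delay zero that satisfies every resource constraint.

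The path for a plan $w\in\mathcal W$ has length $J\big(1+K(1-w[x])\big)$. If every $u$ is refutable, every attack of size at most $\beta k$ has value $J$. Otherwise $v^*\ge J(1+K(1-\rho))>\alpha J$. An algorithm with ratio $\alpha$ distinguishes the two cases. ∎
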